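# Direct Learning of Heterogeneous Treatment Effects under an Unknown Instrument–Confounder Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable estimators of the Conditional Average Treatment Effect (CATE) often assume that the instrument and the unmeasured confounder do not interact additively in the treatment model. This amounts to naming in advance a contrast of instrument values whose effect on treatment is free of the confounder. We show that the contrast can instead be learned from the data, without restricting the dimension of the confounder or the form of the outcome model. For continuous treatments, we find the sharp identified set for every observed law. We prove that even a binary instrument can identify both an unknown interaction and the dose-response function, using the dose at which the first stage vanishes. For multi-arm treatments, we give a necessary and sufficient condition for generic identification, covering every interaction rank and every number of arms, instrument values and outcome values. We also construct estimators that attain the convergence rates of a randomized trial and, in the multi-arm case, are multiply robust.

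## 1 Introduction

The benefit of a treatment usually varies from one subject to another, and the CATE describes the part of this variation that covariates explain. Without unmeasured confounding, it can be estimated by Direct Learning, which regresses a modified outcome on the covariates (Tian et al., 2014; Meng and Qiao, 2022).

When some confounders are unmeasured, an instrumental variable (IV) is the usual remedy. A valid IV alone gives only bounds (Balke and Pearl, 1997), and adding monotonicity identifies effects only among compliers (Imbens and Angrist, 1994). Wang and Tchetgen Tchetgen (2018) identified population effects by assuming that the IV and the confounder do not interact additively in the treatment probability. Cui and Tchetgen Tchetgen (2021) and Frauen and Feuerriegel (2022) built on this idea, and it is Assumption 2f in the Direct Learning framework of Zhang and Qiao (2024). Zhang and Qiao asked how to generalize that assumption to multi-arm and continuous treatments. They also noted the difficulty caused by extreme weights.

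Recent work treats non-binary instruments (Dong et al., 2025) and extends the additive condition to multi-arm and continuous treatments (Chen, Zhang and Cui, 2025, 2026). Liu et al. (2025) replace it by a multiplicative condition, and Chen and Cui (2026) relax it using projected instruments. To our knowledge, in all of this work the assumption itself tells the analyst which comparison of instrument values removes the confounding.

Other approaches restrict the outcome instead. Chernozhukov and Hansen (2005) assume rank similarity. Han and Xu (2023) relax it by using a multi-valued IV to carry information between the outcome distributions of two arms, an idea close to our multi-arm argument. Torgovitsky (2015) and D'Haultfœuille and Février (2015) use crossings of first-stage distribution functions to handle a continuous treatment with a binary IV, but require both equations to be monotone in scalar unobservables. Proximal methods use rank conditions together with additional proxy variables (Miao et al., 2018).

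In this paper, we assume that some confounder-free contrasts exist, but not that we know them. There are two main findings.

- **Continuous treatments.** One unknown contrast can suffice, even for a binary IV. Every contrast produces infinite weights where its first stage vanishes. At a confounded dose, only the correct contrast makes this singularity removable.
- **Multi-arm treatments.** One unknown contrast almost never suffices, and two suffice when the outcome takes enough values. We determine exactly when generic identification holds. Additional arms help, and can compensate for a binary outcome.

Section 2 introduces the model, and Section 3 contains the identification theorems. Section 4 develops residualization, Section 5 gives robustness properties and convergence rates, and Section 6 concludes. All proofs are in the Appendix.

## 2 Notations and Preliminaries

We observe independent copies of $(Y,X,A,Z)$, with a real outcome $Y$, covariates $X\in\mathbb R^d$ and an instrument $Z\in\{1,\dots,L\}$. The treatment space $\mathcal A$ is either $\{1,\dots,K\}$ with counting measure, or an open subset of $\mathbb R^{d_A}$ with Lebesgue measure. The unmeasured confounder $U$ takes values in an arbitrary space.

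**Assumption 1.** (a) $Y=Y(A)$ and $Y(a)\perp (Z,A)\mid X,U$. (b) $Z\perp U\mid X$. (c) $\pi_z(X)=\mathrm P[Z=z\mid X]>0$ for all $z$.

We condition on $X=x$ and suppress it, so every object below may depend on $x$. We read (a) as saying that, given $(Z,U)=(z,u)$, the pair $(A,Y)$ has law $p(a\mid z,u)F(dy\mid a,u)\,da$, where $F(\cdot\mid a,u)$ is the law of $Y(a)$ given $U=u$. A *structure* consists of these two kernels and the law of $U$.

Let $P_a(U)=(p(a\mid z,U))_{z\le L}\in\mathbb R^L$, and define
$$p_a=\mathbb E P_a(U),\qquad f_a=\mathbb E F(\cdot\mid a,U),\qquad M_a=\mathbb E[P_a(U)F(\cdot\mid a,U)].$$
The vector $p_a$ and the vector-valued measure $M_a$ describe the observed laws of $A$ and $(A,Y)$ given $Z$. Their coordinates are $p_{a,z}$ and $M_{a,z}$, and we write $M_a(h)=\int h\,dM_a$. The measure $f_a$ is the law of $Y(a)$. Its mean is $\theta_a$, and a CATE is a difference of two such means.

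We have
$$M_a=p_af_a+C_a,\qquad C_a(B)=\mathrm{Cov}\{P_a(U),F(B\mid a,U)\}.\tag{1}$$
Let $W_a\subset\mathbb R^L$ be the span of the values of $C_a$. We call $a$ *confounded* if $C_a\ne0$.

**Assumption 2 (Interaction of rank $r$).** There is an unknown $r$-dimensional subspace $\mathcal W\subset\mathbb R^L$ such that $P_a(U)-p_a\in\mathcal W$ almost surely, for almost every $a$.

Equivalently,
$$p(a\mid z,u)=p(a\mid z)+\sum_{j=1}^r c_j(z)\phi_j(a,u),$$
with all the $c_j$ and $\phi_j$ unknown. The assumption is vacuous when $r=L$. The additive model, including Assumption 2f, is the case $\mathcal W=\mathrm{span}(\mathbf 1)$. The multiplicative model for a binary treatment is the case $\mathcal W=\mathrm{span}(p_1)$.

For example, suppose that a subject assigned to $z$ chooses a treatment according to $U$ with probability $c(z)$, and otherwise receives one from an unknown protocol that depends only on $z$. Then $r=1$. The additive model requires the non-adherence rate $c(z)$ to be the same under every assignment, whereas Assumption 2 leaves it free.

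Put $N=\mathcal W^\perp$ and $q=L-r$. Let $\Pi$ be the orthogonal projection onto $N$, and let $\delta_a=\Pi p_a$. We call any nonzero $w\in\mathbb R^L$ a *contrast*, whether or not its entries sum to zero. Its *first stage* is $a\mapsto w^Tp_a$, and it is *free* if $w\in N$. The next result is the usual Wald argument.

**Proposition 1.** Under Assumptions 1 and 2, $w^TM_a=(w^Tp_a)f_a$ for every $w\in N$ and almost every $a$. In particular, for a multi-arm treatment with $w^Tp_a\neq0$,
$$\theta_a=\mathbb E\left[\frac{w_Z\,\mathbb 1\{A=a\}\,Y}{\pi_Z\;w^Tp_a}\right].$$

For a binary treatment and $w=(1,-1)$, this gives the modified outcome of Zhang and Qiao (2024). Our task is to find $w$.

## 3 Direct Learning with an Unknown Contrast

### 3.1 Continuous Treatments

Consider a subspace $\mathcal W'$ and a Markov kernel $(f'_a)$. We call the pair *compatible* if some structure satisfies Assumptions 1 and 2 with $\mathcal W'$, has counterfactual laws $f'_a$, and generates the observed law. A contrast $w$ is compatible if $(w^\perp,f')$ is compatible for some $f'$.

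**Theorem 1 (Sharp identified set).** Let the treatment be continuous. A pair $(\mathcal W',f')$ is compatible if and only if, for almost every $a$,
$$M_a-p_af_a'\ \text{ takes values in }\mathcal W',\qquad\text{and}\qquad M_a\ll f'_a.\tag{2}$$
In particular, a contrast $w$ is compatible if and only if
$$\operatorname{sign}\mathbb E[w_Z/\pi_Z\mid A,Y]=\operatorname{sign}\mathbb E[w_Z/\pi_Z\mid A]\quad\text{almost surely}.\tag{3}$$

Condition (3) resembles the inequalities of Balke and Pearl (1997) and Kitagawa (2015). The theorem says that it exhausts the information in the data about a single contrast. Its proof uses a recursive splitting of the treatment space, in the spirit of the non-testability theorem of Gunsilius (2021).

To obtain point identification, we impose continuity on the true structure.

**Assumption 3.** The set $\mathcal A$ is connected and $p_{a,z}>0$. The functions $p_a$, $f_a(h)$ and $M_a(h)$ are continuous in $a$ for every bounded continuous $h$.

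For a binary IV with $r=1$, write $\mathcal W=\mathrm{span}\{(\lambda,1)\}$, so that $(1,-\lambda)$ is free. In the adherence example, $\lambda=c(1)/c(2)$. Let $R(a)=p_{a,1}/p_{a,2}$ be the observed likelihood ratio.

**Theorem 2 (One unknown contrast).** Suppose that Assumptions 1–3 hold with $r=L-1$, and let $w$ span $N$.

1. If $W_a=\mathcal W$ for every $a$, then every compatible contrast whose first stage vanishes at some dose is a multiple of $w$.
2. Let $L=2$, and suppose that every nonempty level set of $R$ contains a confounded dose. Then no ratio $\lambda'\neq\lambda$ in the range of $R$ is compatible. Hence, among structures whose ratio lies in the range of $R$, the ratio $\lambda$ is identified. So is
$$f_a=\frac{M_{a,1}-\lambda M_{a,2}}{p_{a,1}-\lambda p_{a,2}}\tag{4}$$
for almost every $a$ with $R(a)\ne\lambda$.
3. Conversely, let $L=2$ and $\inf_a|R(a)-\lambda|>0$, and suppose that $p(a\mid2,u)\le\Gamma p_{a,2}$ for a constant $\Gamma$. Then every $\lambda'\ne\lambda$ close enough to $\lambda$ is compatible, and it changes $f_a$ at every confounded dose.

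The range of $R$ is an interval. It contains the additive value $\lambda=1$ in its interior unless the IV is irrelevant. Part 2 therefore covers a neighborhood of the additive model. If $R$ maps onto $(0,\infty)$, the analyst needs to know only that $\lambda>0$. When $\{R=\lambda\}$ has empty interior, continuity extends the identification to every dose.

When every dose is confounded, the rule is simple: *find a dose $a^*$ at which $Y$ is independent of $Z$ given $A=a^*$, and set $\lambda=R(a^*)$.* Indeed, (1) gives
$$p_{a,2}M_{a,1}-p_{a,1}M_{a,2}=p_{a,2}\{\lambda-R(a)\}C_{a,2}.\tag{5}$$
Wrongly imposing $\lambda=1$ in (4) produces the error $(\lambda-1)C_{a,2}/(p_{a,1}-p_{a,2})$, which is unbounded near a confounded dose where the two densities cross.

As an illustration, take the adherence example with $U\sim N(0,1)$ and $0<c(z)<1$. Let self-selected doses be $N(U,1)$, let protocol doses be $N(1,2)$ or $N(-1,2)$, and let $Y(a)=\mu(a)+\sigma(a)U$ with $\mu,\sigma$ continuous and $\sigma>0$. Then $R$ increases from $0$ to $\infty$. Every dose is confounded, because $U$ has variance $1/2$ among self-selectors at that dose. All counterfactual laws are therefore identified, without knowledge of these functional forms.

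If $\lambda$ is constant in $x$, a continuous covariate can play the role of the dose in part 2, under the corresponding continuity and level-set conditions. The argument then also applies to a binary treatment with a binary IV.

### 3.2 Multi-arm Treatments

With finitely many arms and a fixed $x$, the first stage generically does not vanish, and identification must come from comparing arms. Suppose, for instance, that $r=1$ and that arms 1 and 2 are confounded, with $\delta_1,\delta_2$ linearly independent. The values of $M_1$ and $M_2$ then span two distinct observed planes, whose intersection is $\mathcal W$. In general each arm reveals only part of $\mathcal W$, and the problem is nonlinear.

Let $K\ge2$ and $1\le r\le L$. Suppose that $Y$ takes $m\ge2$ distinct values, collected in a vector $\mathbf y$. Then $M_a$ and $C_a$ are $L\times m$ matrices with columns $M_a(y)$ and $C_a(y)$. Let $\Theta_r$ be the set of all $\vartheta=(p,f,\mathcal W,C)$ with
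$$\sum_ap_a=\mathbf 1,\qquad \mathbf 1^Tf_a=1,\qquad\dim\mathcal W=r,\qquad C_a(y)\in\mathcal W,\qquad C_a\mathbf 1=0.$$
This is a connected real-analytic manifold, and "almost every" refers to Lebesgue measure in its charts. The observed law is $\Phi(\vartheta)=(p_af_a^T+C_a)_{a\le K}$, and the target is $\Delta=\theta_1-\theta_2$.

Let $\Theta_r^+$ consist of the points generated by structures whose conditional probabilities are bounded away from zero. This set is nonempty and open (Lemma 2). We call $\vartheta$ *identified* if no other point of $\Theta_r$ has the same image. As in Allman et al. (2009), we ask whether this holds almost everywhere. Define
$$t=\min(r,m-1),\qquad k=\min(q,K),\qquad e=Kt(k-1)-kr.$$

**Theorem 3 (Order condition).**

1. If $e>0$, or if $e=0$ and $K\le q+1$, then almost every $\vartheta$ is identified.
2. If $e=0$ and $K\ge q+2$, then almost every $\vartheta$ shares its observed law with only finitely many points. On a nonempty open subset of $\Theta_r^+$, one of these points lies in $\Theta_r^+$ and has a different $\Delta$.
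3. If $e<0$, then every measurable function of the observed law differs from $\Delta$ at almost every $\vartheta$. At almost every point of $\Theta_r^+$, the identified set for $\Delta$ contains an interval.

Thus generic identification holds exactly in case 1. Some special cases follow.

| Setting | Generic identification holds if and only if |
|---|---|
| Rich outcome, $m\ge r+1$ | $L\ge r+2$ |
| Binary treatment | $L\ge r+2$ and $m\ge r+1$ |
| Rich instrument, $L\ge r+K$ | $(K-1)(m-1)\ge r$ |
| Binary outcome, $L=r+2$, $r\ge2$ | $K\ge 2r+1$ |

Every structure has rank at most $L$. The first row therefore says that a rank deficiency of two is enough, whatever the number of arms and the dimension of $U$. The smallest instance of case 2 is $K=L=4$ and $m=r=2$, where the ambiguity is the classical pair of lines meeting four lines in space. For a continuous outcome, one can apply case 1 to a discretization to find $\mathcal W$, and then use Proposition 1.

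When the order condition is strict, the rank assumption can be checked.

**Proposition 2.** If $e>0$ and $r<r'\le L$, then $\Phi(\vartheta)\notin\Phi(\Theta_r)$ for almost every $\vartheta\in\Theta_{r'}$.

The proof of Theorem 3 also shows that, for a continuous treatment, a second free contrast removes the need for a vanishing first stage.

**Proposition 3.** Suppose that Assumptions 1–3 hold with $L\ge r+2$. Fix a bounded continuous $h$ and $2r+1$ doses such that any $\min(q,2r+1)$ of their vectors $\delta_a$ are linearly independent. Unless the vectors $C_a(h)$ at these doses lie in a null subset of $\mathcal W^{2r+1}$, determined by $p$ and $\mathcal W$, the only compatible $r$-dimensional subspace is $\mathcal W$.

## 4 Efficient Estimators by Residualization

We continue with multi-arm treatments. Substituting an estimated contrast into Proposition 1 causes a first-order bias. To remove it, we use a vector-valued residual $g(a,y)\in N$ satisfying
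$$\sum_{a,y}g(a,y)M_a(y)^T=0,\qquad \delta_a^Tg(a,y)=\tau_a(y-\theta_a),\qquad \sum_yf_a(y)g(a,y)=0,\tag{6}$$
where $\tau=(1,-1,0,\dots,0)$. The modified outcome is $\Delta+g_Z(A,Y)/\pi_Z$.

Call $\vartheta\in\Theta_r^+$ *regular* if it is identified and the differential of $\Phi$ is injective there.

**Theorem 4.** In case 1 of Theorem 3, almost every point of $\Theta_r^+$ is regular. At a regular point, put $Q_a=\Pi-\delta_a\delta_a^T/\|\delta_a\|^2$. The equation
$$\sum_aQ_a\Lambda C_aC_a^T=-\sum_a\tau_a\frac{\delta_a(C_a\mathbf y)^T}{\|\delta_a\|^2}$$
has a unique solution of the form $\Lambda=\Pi\Lambda(I-\Pi)$, and
$$g(a,y)=\tau_a(y-\theta_a)\frac{\delta_a}{\|\delta_a\|^2}+Q_a\Lambda\{C_a(y)-C_af_a\}\tag{7}$$
satisfies (6). The smallest variance of $g_Z(A,Y)/\pi_Z$ among solutions of (6) equals the Cramér–Rao bound for $\Delta$ in the model $\Theta_r^+$.

The first term of (7) is a residualized Wald weight. The second corrects for learning $\mathcal W$, and it uses subjects from all arms, including those not being compared. The efficient residual can be computed by minimizing a quadratic function under the linear constraints (6).

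## 5 Robustness Properties and Convergence Rates

Let $\tilde\pi,\tilde\Pi,\tilde\delta,\tilde f,\tilde g$ be working models, and compute $\tilde\theta_a$ and $\tilde\Delta$ from $\tilde f$. We require them to satisfy the last two equations of (6), which the analyst can enforce. Define
$$\tilde Y=\tilde\Delta+\frac{\{\tilde\Pi\tilde g(A,Y)\}_Z}{\tilde\pi_Z},\qquad \Omega=\mathrm{diag}(\pi_z/\tilde\pi_z).$$

**Theorem 5.** For any solution $g$ of (6),
$$\begin{aligned}\mathbb E[\tilde Y\mid X]-\Delta={}&\sum_{a,y}M_a(y)^T(\Omega\tilde\Pi-\Pi)(\tilde g-g)(a,y)\\&+\sum_{a,y}(f_a-\tilde f_a)(y)\,(\delta_a-\tilde\delta_a)^T\tilde g(a,y).\end{aligned}$$
Hence $\Delta$ minimizes $\mathbb E\{\tilde Y-\zeta(X)\}^2$ over $\zeta$ whenever $\tilde Y$ is square integrable and both of the following hold:

1. either $\tilde g=g$ or $(\tilde\pi,\tilde\Pi)=(\pi,\Pi)$;
2. either $\tilde f=f$ or $\tilde\delta=\delta$.

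This leads to a two-stage estimator of the type studied by Kennedy (2023). On a first sample, obtain regression estimates $\hat M(x)$ and $\hat\pi(x)$. Let $\hat\vartheta(x)$ minimize $\|\Phi(\vartheta)-\hat M(x)\|$ over the compact set $\bar\Theta\subset\Theta_r$ on which all entries of $p,f,C$ lie in $[-1,1]$. Form $\tilde Y$ using (7) at $\hat\vartheta(x)$, taking $\tilde g=0$ if (7) is undefined, and truncate it to $[-T,T]$. On a second sample of size $n$, regress $\tilde Y$ on $X$ by least squares over a class $\mathcal F$ to obtain $\hat\Delta$.

**Theorem 6.** Suppose that $\vartheta(x)$ lies in a fixed compact set of regular points, and that $\pi_z,\hat\pi_z\in[\kappa,1]$ for some $\kappa>0$. Let $T$ be a sufficiently large constant. Let $\mathcal F$ be a closed convex set of functions bounded by $T$ in a $J$-dimensional linear space. Then, for a constant $c_0$,
$$\mathbb E\|\hat\Delta-\Delta\|^2_{L^2(P_X)}\le c_0\left[\inf_{\zeta\in\mathcal F}\|\zeta-\Delta\|^2_{L^2(P_X)}+\frac Jn+\mathbb E\!\int\!\|\hat M-M\|^2\big(\|\hat M-M\|^2+\|\hat\pi-\pi\|^2\big)dP_X\right].$$

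For a $\gamma$-Hölder CATE on $[0,1]^d$, piecewise polynomials give the rate $n^{-2\gamma/(2\gamma+d)}$ whenever the last term is no larger. This is the optimal rate in a randomized trial (Stone, 1982).

Finally, we return to a continuous treatment with a binary IV. Let $|Y|\le1$, and fix a finite vector $h$ of continuous functions bounded by one on $[-1,1]$, including the identity. Given estimates of $p_a$ and $M_a(h)$, let $\hat a$ minimize
$$\|\hat p_{a,2}\hat M_{a,1}(h)-\hat p_{a,1}\hat M_{a,2}(h)\|$$
over a compact set $\mathcal A_0$. Put $\hat\lambda=\hat R(\hat a)$, and compute $\hat\theta_a$ from (4).

**Theorem 7.** Suppose that Assumptions 1–3 hold with $L=2$ and $r=1$, and that $\mathcal A_0$ contains a dose with $R(a)=\lambda$. Suppose that $\kappa\le p_{a,z}\le1/\kappa$ and $\|C_{a,2}(h)\|\ge\kappa$ on $\mathcal A_0$. There are constants $c_0,\varepsilon_0>0$, depending only on $\kappa$ and the length of $h$, with the following property. If the estimates have uniform error $\varepsilon\le\varepsilon_0$ on $\mathcal A_0$, then
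$$|\hat\lambda-\lambda|\le c_0\varepsilon\qquad\text{and}\qquad|\hat\theta_a-\theta_a|\le c_0\varepsilon$$
for every $a\in\mathcal A_0$ with $|p_{a,1}-\lambda p_{a,2}|\ge\kappa$.

The bound applies at every $x$ where its conditions hold, and $\lambda$ may vary with $x$. For $\beta$-Hölder observed functions and a regular design, standard smoothers give $\varepsilon=O_P\{(\log n/n)^{\beta/(2\beta+d+d_A)}\}$. Away from the crossing, this is again the uniform rate of a randomized trial.

## 6 Conclusions

The no-interaction assumption asserts both that a confounder-free contrast exists and that the analyst knows it. We have determined when the second assertion can be dropped. With continuous treatments, the singularity responsible for extreme weights can identify the contrast, even for a binary IV. With multi-arm treatments, Theorem 3 gives the exact condition for generic identification.

Several limitations remain. Assumption 2 is still a substantive restriction. Theorem 3 excludes a null set, near which the constants in Theorem 6 can be large. Theorem 7 does not cover estimation at the crossing itself. We have not studied finite-sample performance numerically.

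## Appendix A: Proofs

**Proof of Proposition 1.** Assumption 2 implies that $C_a$ takes values in $\mathcal W$. Multiply (1) by $w^T$. Integrating $y$ gives the second statement. ∎

### A.1 Continuous treatments

**Lemma 1.** Let $G:\mathcal A\times[0,1]\to\mathbb R^L$ be integrable, and let $U$ be uniform on $[0,1]$. There is a measurable $V$ such that $V(a,U)$ is uniform for every $a$, and
$$\int G(a,V(a,U))\,da=\iint G(a,v)\,dv\,da\quad\text{almost surely}.$$

*Proof.* Represent a uniform variable by a sequence of independent fair signs. Let $G_j(a,v)$ be the conditional expectation of $G(a,v)$ given $v_1,\dots,v_j$. Then
$$G_j-G_{j-1}=v_j\,d_j(a,v_1,\dots,v_{j-1})$$
for an integrable $d_j$.

Suppose that $V_1,\dots,V_{j-1}$ have been defined as functions of $(a,u_1,\dots,u_{j-1})$. For each of the finitely many values of $(u_1,\dots,u_{j-1})$, the function $a\mapsto d_j(a,V_1,\dots,V_{j-1})$ is integrable. Lyapunov's convexity theorem states that a finite atomless $\mathbb R^L$-valued measure has convex range. It therefore gives a measurable sign $s_j(a;u_1,\dots,u_{j-1})$ with $\int s_jd_j\,da=0$. Put $V_j=u_js_j$.

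For fixed $a$, the $V_j$ are independent fair signs. By construction, $\int G_j(a,V)\,da=\int G_0\,da$ for every $j$. Finally, martingale convergence gives
$$\mathbb E\int\|G(a,V)-G_j(a,V)\|\,da=\|G-G_j\|_{L^1}\to0.\qquad∎$$

**Proof of Theorem 1.** The first condition in (2) is necessary by (1). If $f'_a(B)=0$, then $F'(B\mid a,U)=0$ almost surely, so $M_a(B)=0$. This proves necessity of the second.

Conversely, suppose that (2) holds. Let $\psi(a,y)\ge0$ be a jointly measurable version of $dM_a/df'_a$. By (2), $\psi(a,y)-p_a\in\mathcal W'$ outside a null set, on which we redefine $\psi=p_a$. Let $\chi_a$ be the quantile function of $f'_a$. Apply Lemma 1 to $G(a,v)=\psi(a,\chi_a(v))$, and set
$$P_a(U)=G(a,V(a,U)),\qquad Y(a)=\chi_a(V(a,U)).$$
Then $\int P_a(U)\,da=\int p_a\,da=\mathbf 1$ almost surely, so each coordinate is a treatment density. Also $P_a(U)-p_a\in\mathcal W'$ and $Y(a)\sim f'_a$. Lastly,
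$$\mathbb E[P_a(U)\mathbb 1\{Y(a)\in B\}]=\int_B\psi(a,y)f'_a(dy)=M_a(B).$$
Drawing $Z$ independently of $U$ gives the required structure.

Now take $\mathcal W'=w^\perp$, and let $\bar M_a=\pi^TM_a$. If $w^Tp_a\neq0$, then (2) forces $f_a'=w^TM_a/w^Tp_a$. This is a probability measure dominating $M_a$ exactly when $d(w^TM_a)/d\bar M_a$ has the sign of $w^Tp_a$ almost everywhere. If $w^Tp_a=0$, then (2) is solvable exactly when $w^TM_a=0$, in which case we may take $f'_a$ proportional to $\bar M_a$. Doses with $\bar M_a=0$ impose no condition. By Bayes' rule, $d(w^TM_a)/d\bar M_a=\mathbb E[w_Z/\pi_Z\mid A=a,Y=\cdot\,]$, which gives (3). ∎

**Proof of Theorem 2.** By continuity, $C_a(h)\in\mathcal W$ for every $a$. Let $w'$ be compatible. For bounded continuous $h$, condition (2) gives
$$|w'^TM_a(h)|\le\|h\|_\infty|w'^Tp_a|$$
for almost every $a$, and hence for every $a$. Together with (1), this shows that
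$$w'^Tp_a=0\quad\Longrightarrow\quad w'\perp W_a.\tag{8}$$
Part 1 follows.

For part 2, let $\lambda'$ be a compatible ratio in the range of $R$, and choose a confounded dose with $R(a)=\lambda'$. At this dose $W_a=\mathrm{span}\{(\lambda,1)\}$. Applying (8) to $w'=(1,-\lambda')$ gives $\lambda'=\lambda$. Formula (4) is Proposition 1.

For part 3, note that
$$M_{a,1}-\lambda'M_{a,2}=p_{a,2}\{R(a)-\lambda\}f_a+(\lambda-\lambda')M_{a,2},\qquad 0\le M_{a,2}\le\Gamma p_{a,2}f_a.$$
If $\Gamma|\lambda-\lambda'|<\inf_a|R(a)-\lambda|$, the density of the left side with respect to $f_a$ has one strict sign. Its normalization $f'_a$ is therefore a probability measure equivalent to $f_a$, and it satisfies (2). Theorem 1 gives compatibility. Moreover,
$$f'_a-f_a=\frac{(\lambda-\lambda')C_{a,2}}{p_{a,1}-\lambda'p_{a,2}},$$
which is nonzero at every confounded dose. ∎

### A.2 The order condition

We repeatedly use the fact that an analytic matrix-valued function on a connected manifold has maximal rank on an open set of full measure.

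**Lemma 2.** The set $\Theta_r^+$ is open, and contains $(p,f,\mathcal W,0)$ whenever all entries of $p$ and $f$ are positive.

*Proof.* A constant $U$ proves the second statement. For the first, let a structure with probabilities bounded away from zero generate $\vartheta$, and let $\vartheta'$ be close to $\vartheta$. Choose an orthogonal matrix $O$ close to $I$ with $O\mathcal W=\mathcal W'$, and put $E_a=C'_a-OC_a$.

Adjoin independent fair signs $\xi_{a,y}$ to $U$. Let $s_{aa}=1$ and $s_{ab}=-1/(K-1)$ for $b\ne a$. Define
$$\begin{aligned}P_b'&=p_b'+O\{P_b(U)-p_b\}+\eta^{-1}\sum_{a,y}s_{ab}\,\xi_{a,y}E_a(y),\\ F'(y\mid b)&=f'_b(y)+F(y\mid b,U)-f_b(y)+\eta\Big(\xi_{b,y}-\frac1m\sum_{y'}\xi_{b,y'}\Big).\end{aligned}$$
These sum to one over $b$ and over $y$, respectively. They are bounded away from zero if we first take $\eta$ small and then take $\vartheta'$ close enough to $\vartheta$. Their means are $p'_b$ and $f'_b$, and $P'_b-p'_b\in\mathcal W'$. Since $E_b\mathbf 1=0$, their covariance is $OC_b+E_b=C'_b$. ∎

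**Lemma 3.** Let $t\ge1$ be any integer with $e=Kt(k-1)-kr\ge0$. Fix $\mathcal W$ and vectors $p_1,\dots,p_K$ such that any $k$ of the $\delta_a$ are linearly independent. Given $v=(v_{a,i})\in\mathcal W^{Kt}$, call an $r$-dimensional subspace $\mathcal W'$ a *candidate* if
$$v_{a,i}\in\mathrm{span}(p_a)+\mathcal W'\quad\text{for all }a\le K,\ i\le t.$$
For almost every $v$, there are finitely many candidates and none contains any $p_a$. If $e>0$ or $q\ge K$, then $\mathcal W$ is the only candidate for almost every $v$.

*Proof.* The inequality $e\ge0$ forces $k\ge2$ and $r\le Kt(1-1/k)\le(K-1)t$. Hence, for almost every $v$, the vectors from any $K-1$ arms span $\mathcal W$. Fix such a $v$ and a candidate $\mathcal W'\neq\mathcal W$. Put
$$j=\dim(\mathcal W+\mathcal W')-r\ge1,\qquad B=\{a: v_{a,i}\notin\mathcal W'\text{ for some }i\}.$$

The image of $\mathcal W$ in $\mathbb R^L/\mathcal W'$ has dimension $j$. Each arm in $B$ contributes one line to this image, and the other arms contribute nothing. The image is still spanned after we omit one member of $B$. Therefore $|B|\ge j+1$.

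For $a\in B$, some $v_{a,i}$ equals $\alpha p_a+w'$ with $\alpha\neq0$ and $w'\in\mathcal W'$. Thus $\delta_a\in\Pi\mathcal W'$, a space of dimension $j$. Since any $k$ of the $\delta_a$ are independent, we must have $j\ge k$. Also $j<K$ and $j\le q$. It follows that
$$j=k=q<K,\qquad \mathcal W+\mathcal W'=\mathbb R^L.$$
This proves the lemma when $q\ge K$.

Now let $q<K$. Consider the semialgebraic set of pairs $(\mathcal W',v)$ such that $\mathcal W+\mathcal W'=\mathbb R^L$ and $\mathcal W'$ is a candidate for $v$. The subspace $\mathcal W'$ has $qr$ parameters. For fixed $\mathcal W'$, the map $\mathcal W\to\mathbb R^L/\mathcal W'$ is onto, so each $v_{a,i}$ is subject to at least $q-1$ independent linear conditions. The set of pairs therefore has dimension at most
$$qr+Ktr-Kt(q-1)=Ktr-e.$$
If $e>0$, its projection to $\mathcal W^{Kt}$ is null. If $e=0$, almost every fiber of the projection is finite. Finally, if $p_a\in\mathcal W'$, then each $v_{a,i}$ is subject to $q$ conditions. Such pairs form a set of dimension at most $Ktr-e-t$, whose projection is null. ∎

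**Proof of Theorem 3.**

*Step 1: reduction when $e\ge0$.* For almost every $\vartheta$, any $k$ of the $\delta_a$ are independent. Indeed, their only constraint is $\sum_a\delta_a=\Pi\mathbf 1$, and this vector is almost everywhere nonzero. Let the $v_{a,i}$ be the first $t$ columns of $C_a$, which vary freely in $\mathcal W$.

If $\Phi(\vartheta')=\Phi(\vartheta)$, taking row sums gives $p'=p$, and then $\mathcal W'$ is a candidate. A candidate containing no $p_a$ determines $f'$ and $C'$ uniquely. Lemma 3 therefore proves case 1 when $e>0$ or $q\ge K$, as well as the finiteness in case 2.

*Step 2: counting solutions on the boundary.* Let $e=0$ and $2\le q<K$, so that $Kt(q-1)=qr$. Almost everywhere, $V_a=\mathrm{span}(p_a)+W_a$ has dimension $t+1$ and is spanned by $p_a$ and the $v_{a,i}$. Every candidate then solves
$$\dim(\mathcal W'\cap V_a)\ge t,\qquad a=1,\dots,K.\tag{9}$$
Each condition defines the Schubert variety of the partition with $t$ rows of length $q-1$. Their codimensions add up to $qr$, the dimension of the Grassmannian. We use three published results.

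- For $(V_a)$ in a nonempty Zariski-open set, which may be taken invariant under $GL_L$, the intersection (9) is transverse. It consists of a fixed number $\nu$ of complex points, at each of which equality holds in (9) (Kleiman, 1974). Call such configurations *general*.
- The number $\nu$ is the corresponding Littlewood–Richardson coefficient (Fulton, 1997, Chapters 8–9). After transposing partitions, it is the multiplicity of $\det^r$ in the $K$th tensor power of the $GL_q$-representation with highest weight $(t,\dots,t,0)$.
- There is a real configuration for which the intersection is transverse and all $\nu$ solutions are real (Vakil, 2006). This property is open, so the configuration may be taken general.

As a representation of $SL_q$, the module with highest weight $(t,\dots,t,0)$ is the space of degree-$t$ forms on $\mathbb C^q$. Thus $\nu$ is the dimension of the space of $SL_q$-invariant polynomials in $K$ vectors of $\mathbb C^q$ that are homogeneous of degree $t$ in each. By the first fundamental theorem of invariant theory, this space is spanned by products of $q\times q$ determinants.

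Since $Kt(q-1)=qr$, the integer $q$ divides $Kt$. Write the word $1,2,\dots,K$ a total of $t$ times and cut it into blocks of length $q$. Each block has distinct entries, so the product of the corresponding determinants is a nonzero invariant. Hence $\nu\ge1$.

If $K=q+1$, each determinant omits exactly one vector. Equal degrees force equal exponents, so $\nu=1$.

If $K\ge q+2$, every block is a cyclic interval, but $\{1,\dots,q-1,q+1\}$ is not. Permute the vectors so that this set becomes a block. Determinants are irreducible, so unique factorization shows that the new product is not proportional to the old one. Hence $\nu\ge2$.

*Step 3: realizing the solutions.* Take a general real configuration whose solutions are all real. Choose $p_a\in V_a$ outside every solution. After changing signs, some linear functional is positive on all the $p_a$, and so are $L$ linearly independent functionals near it. Rescale each to equal one at $\sum_ap_a$, and use them as coordinates. Then $p_a>0$ and $\sum_ap_a=\mathbf 1$.

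For a solution $\mathcal W$, choose $C_a$ with column space $\mathcal W\cap V_a$, with its first $t$ columns independent, and with $C_a\mathbf 1=0$. This gives a point of $\Theta_r$ whose configuration is general. By analyticity, almost every point has a general configuration. When $K=q+1$ we have $\nu=1$, which completes case 1.

When $K\ge q+2$, let $\mathcal W'$ be a second solution. We have $\mathcal W\cap V_a\ne\mathcal W'\cap V_a$ for some $a$. Otherwise, every $r$-dimensional space containing $\mathcal W\cap\mathcal W'$ would solve (9), giving infinitely many solutions. Relabel this arm as arm 1.

Decompose $C_a=p_a\ell_a^T+C'_a$, with the columns of $C'_a$ in $\mathcal W'$. Then $\ell_a^T\mathbf 1=0$, $C'_a\mathbf 1=0$ and $\ell_1\ne0$. Replacing $C_1$ by $C_1G$, for a suitable invertible $G$ with $G\mathbf 1=\mathbf 1$, ensures that $\ell_1^T\mathbf y\ne\ell_2^T\mathbf y$. For positive $f$ and small $\varepsilon>0$, the points
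$$(p,f,\mathcal W,\varepsilon C)\qquad\text{and}\qquad(p,f+\varepsilon\ell,\mathcal W',\varepsilon C')$$
lie in $\Theta_r^+$ by Lemma 2. They have the same observed law and different values of $\Delta$. By transversality and the implicit function theorem, the second point persists when the first is perturbed. This proves case 2.

*Step 4: an undetectable direction when $e<0$.* Let $\mathcal K(\vartheta)$ be the vector space of pairs $(\varphi,\ell)$ such that $\varphi:\mathcal W\to N$ is linear and
$$\ell_a^T\mathbf 1=0,\qquad\varphi C_a=\delta_a\ell_a^T\quad\text{for all }a.$$
Almost everywhere, it contains an element with $\ell\ne0$. If $q=0$, then $\ell$ is unrestricted. If $q\ge1$, we may assume that all $\delta_a\neq0$, and there are two cases.

- If $(K-1)t<r$, then almost everywhere some functional $\xi$ on $\mathcal W$ vanishes on $W_2,\dots,W_K$ but not on $W_1$. Take $\varphi=\delta_1\xi$.
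- If $(K-1)t\ge r$, then $e<0$ forces $k=q<K$. The requirements $\varphi(W_a)\subset\mathrm{span}(\delta_a)$ impose at most $Kt(q-1)<qr$ linear conditions, so they have a nonzero solution. Almost everywhere the $W_a$ span $\mathcal W$, and so $\ell\ne0$.

The dimensions of $\mathcal K$ and $\mathcal K\cap\{\ell_a=0\}$ are nullities of analytic matrices, hence almost everywhere constant. By symmetry, the latter constant does not depend on $a$. Thus almost everywhere some element of $\mathcal K$ has $\ell_1\ne0$.

For invertible $G$ with $G\mathbf 1=\mathbf 1$, the substitution $C_1\mapsto C_1G$ preserves null sets and changes only $\ell_1$, replacing it by $G^T\ell_1$. If $\ell_1\neq0$, then $\ell_1^TG\mathbf y\ne\ell_2^T\mathbf y$ for almost every $G$. By Fubini's theorem, at almost every $\vartheta$ some element of $\mathcal K$ has $(\ell_1-\ell_2)^T\mathbf y\ne0$.

For this element, keep $p$ fixed and consider the curve
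$$\mathcal W_s=(I+s\varphi)\mathcal W,\qquad f_{a,s}=f_a-s\ell_a,\qquad C_{a,s}=(I+s\varphi)\{C_a+s(p_a-\delta_a)\ell_a^T\}.\tag{10}$$
At $s=0$, the derivative of $M_a$ is $-p_a\ell_a^T+\varphi C_a+(p_a-\delta_a)\ell_a^T=0$, whereas the derivative of $\Delta$ is nonzero.

*Step 5: conclusion of case 3.* Near almost every point, $d\Phi$ has constant rank, and $d\Delta$ is not in its row space. By the constant rank theorem, there are local coordinates in which $\Phi$ depends only on an initial block of coordinates and $\Delta$ is the next coordinate. Varying that coordinate gives an interval of observationally equivalent values of $\Delta$. The set on which a measurable function of $\Phi$ equals $\Delta$ is locally a graph, and is null by Fubini's theorem. ∎

**Proof of Proposition 2.** The observed arrays lie in an affine space of dimension $L(Km-1)$, while
$$\dim\Theta_r=L(K-1)+K(m-1)(r+1)+qr.$$
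The difference is $K(m-1)(q-1)-qr$. If $q\le K$, it is at least $e>0$. If $q>K$, then $(K-1)t>r$, and the difference exceeds $t(q-K)>0$. Hence the Zariski closure $S$ of $\Phi(\Theta_r)$ is a proper subset of the affine space.

Adding an array $(v\ell_a^T)_a$, with $v\in\mathbb R^L$ and $\ell_a^T\mathbf 1=0$, maps $\Phi(\Theta_r)$ into $\Phi(\Theta_{r+1})$. If $\Phi(\Theta_{r+1})\subset S$, then $S$ is invariant under all these translations. They span every direction that fixes $p$, and every $p$ occurs in $S$. So $S$ would be the whole space, a contradiction.

Some polynomial therefore vanishes on $\Phi(\Theta_r)$ but not identically on $\Phi(\Theta_{r+1})\subset\Phi(\Theta_{r'})$. Its composition with $\Phi$ is nonzero almost everywhere on $\Theta_{r'}$. ∎

**Proof of Proposition 3.** If $(\mathcal W',f')$ is compatible, then $M_a(h)-p_af'_a(h)\in\mathcal W'$ for almost every $a$. Since $|f'_a(h)|\le\|h\|_\infty$, taking subsequential limits gives $C_a(h)\in\mathrm{span}(p_a)+\mathcal W'$ for every $a$. Apply Lemma 3 with $t=1$ and $K=2r+1$. Here $k\ge2$, so $e=r(k-2)+k-1>0$. ∎

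### A.3 Estimation

**Proof of Theorem 4.** If the maximal rank of $d\Phi$ were less than $\dim\Theta_r$, the constant rank theorem would give an open set of unidentified points. This contradicts case 1 of Theorem 3, so almost every point of $\Theta_r^+$ is regular.

At a regular point $\delta_a\ne0$, since otherwise a change in $f_a$ could be absorbed into $C_a$. On the matrices $\Lambda=\Pi\Lambda(I-\Pi)$, the operator $\Lambda\mapsto\sum_aQ_a\Lambda C_aC_a^T$ has quadratic form $\sum_a\|Q_a\Lambda C_a\|_F^2$. If this form vanishes at $\Lambda$, then $\Lambda(W_a)\subset\mathrm{span}(\delta_a)$ for all $a$. The curve (10) with $\varphi=\Lambda$ then has its tangent in $\ker d\Phi$, so $\Lambda=0$. The operator is therefore invertible.

The last two equations of (6) follow directly from (7). Using the third equation and $C_a\mathbf 1=0$, we obtain
$$\sum_{a,y}g(a,y)M_a(y)^T=\sum_a\tau_a\frac{\delta_a(C_a\mathbf y)^T}{\|\delta_a\|^2}+\sum_aQ_a\Lambda C_aC_a^T=0.$$

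The law of $Z$ is ancillary. The Cramér–Rao bound is thus the least variance of $\psi_Z(A,Y)/\pi_Z$, over functions with mean zero given $Z$ such that
$$\sum_{a,y}\psi(a,y)^T\dot M_a(y)=\dot\Delta\tag{11}$$
for every tangent vector. The tangent vectors have the form
$$\dot M_a=\dot p_af_a^T+p_a\dot f_a^T+E_a+\varphi C_a,$$
where $\sum_a\dot p_a=0$, $\mathbf 1^T\dot f_a=0$, $E_a(y)\in\mathcal W$, $E_a\mathbf 1=0$, and $\varphi:\mathcal W\to N$ is linear. Substitution shows that every solution of (6) satisfies (11). The diagonal of the first equation of (6) gives mean zero given $Z$.

Conversely, let $\psi$ satisfy these requirements. Varying $E_a$ shows that $(I-\Pi)\psi(a,y)$ does not depend on $y$. Varying $\dot p$ shows that $\sum_yf_a(y)\psi(a,y)$ is a vector $v$ independent of $a$. So $g=\psi-v$ lies in $N$ and satisfies the third equation of (6). It also satisfies (11), because $\sum_{a,y}\dot M_a(y)=0$. Varying $\dot f$ and $\varphi$ now gives the second and first equations of (6). The mean-zero condition forces $v=0$. The two sets of functions therefore coincide. ∎

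**Proof of Theorem 5.** We have
$$\mathbb E[\tilde Y\mid X]=\tilde\Delta+\sum_{a,y}M_a(y)^T\Pi\tilde g(a,y)+\sum_{a,y}M_a(y)^T(\Omega\tilde\Pi-\Pi)\tilde g(a,y).$$
By the first equation of (6), we may replace $\tilde g$ by $\tilde g-g$ in the last sum. Since $\Pi M_a(y)=\delta_af_a(y)$, the first sum equals
$$\sum_{a,y}f_a(y)\tau_a(y-\tilde\theta_a)+\sum_{a,y}f_a(y)(\delta_a-\tilde\delta_a)^T\tilde g(a,y).$$
The first term here is $\Delta-\tilde\Delta$. In the second, we may replace $f_a$ by $f_a-\tilde f_a$, because $\tilde g(a,\cdot)$ is centered under $\tilde f_a$. ∎

**Proof of Theorem 6.** Give $\Theta_r$ the Euclidean distance in $(p,f,\Pi,C)$, and let $\mathcal C$ be the compact set of regular points. There is a constant $c_1$ such that
$$\|\vartheta'-\vartheta\|\le c_1\|\Phi(\vartheta')-\Phi(\vartheta)\|\qquad(\vartheta\in\mathcal C,\ \vartheta'\in\bar\Theta).$$
Otherwise, take a convergent sequence of pairs along which the ratio diverges. The two limits have the same image, so they coincide. This contradicts the injectivity of $d\Phi$ at the limit. It follows that $\|\hat\vartheta-\vartheta\|\le2c_1\|\hat M-M\|$.

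The residual (7) is bounded and Lipschitz on a neighborhood of $\mathcal C$. When $\|\hat M-M\|$ is below a fixed constant, $\hat\vartheta$ lies in this neighborhood, and for large $T$ there is no truncation. Theorem 5 then bounds the conditional bias $b(x)$ by
$$|b|\le c_2\|\hat M-M\|\big(\|\hat M-M\|+\|\hat\pi-\pi\|\big).$$
Otherwise $|b|\le T+|\Delta|$, and the same inequality holds after enlarging $c_2$.

Condition on the first sample, and let $\zeta^*$ be the $L^2(P_X)$ projection of $\Delta+b$ onto $\mathcal F$. When the response and all functions are bounded by $T$, least squares over a convex subset of a $J$-dimensional space has expected excess risk $O(T^2J/n)$. This is Corollary 5.3 of Bartlett et al. (2005), with local Rademacher complexity at most $\rho\sqrt{J/n}$ at radius $\rho$. By convexity, the excess risk is at least $\|\hat\Delta-\zeta^*\|^2$. Since projection is a contraction,
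$$\|\zeta^*-\Delta\|\le\|b\|+\inf_{\zeta\in\mathcal F}\|\zeta-\Delta\|.$$
Combining these bounds proves the theorem. ∎

**Proof of Theorem 7.** Let $H(a)=p_{a,2}M_{a,1}(h)-p_{a,1}M_{a,2}(h)$. Its estimate satisfies $\sup_{\mathcal A_0}\|\hat H-H\|\le c_1\varepsilon$. By (5), $H$ vanishes somewhere in $\mathcal A_0$, so $\|H(\hat a)\|\le2c_1\varepsilon$. Equation (5) also gives
$$\|H(\hat a)\|\ge\kappa^2|\lambda-R(\hat a)|.$$
For small $\varepsilon_0$ we have $\sup_{\mathcal A_0}|\hat R-R|\le c_2\varepsilon$, and therefore $|\hat\lambda-\lambda|\le c_3\varepsilon$.

Since $\lambda\le\kappa^{-2}$, both the numerator and the denominator of the formula for $\theta_a$ from (4) are estimated with error at most $c_4\varepsilon$. The true denominator has absolute value at least $\kappa$, and $|\theta_a|\le1$. Taking $c_4\varepsilon_0\le\kappa/2$ gives the stated bound. ∎
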